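# The Price of Calibrating a Gibbs Posterior in Distribution-on-Distribution Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs posteriors based on the Wasserstein loss have been proposed both to estimate the transport map in distribution-on-distribution regression and to quantify its uncertainty. We show that these two aims conflict, for every prior. We consider fully observed measures on $[0,1]$, bounded covariate densities whose average is bounded below, and a class of bi-Lipschitz maps that can be estimated at rate $n^{-1/2}$. With a deterministic learning rate, non-vanishing coverage for one polynomially weighted average of the map limits the worst-case contraction rate to $n^{-1/3}$. With an arbitrary data-driven learning rate, joint coverage for $d\ge2$ such averages limits it to $n^{-(2d-1)/(6d-4)}$. Specially constructed priors attain each of these rates with conservative coverage. For Bernstein polynomial maps of growing order, we determine the corresponding rates up to a logarithmic factor.

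## 1 INTRODUCTION

Regression between probability distributions is commonly formulated in the Wasserstein geometry, either through tangent spaces [Chen et al., 2023] or through a monotone map that transports the covariate to the response [Ghodrati and Panaretos, 2022a]. In the second formulation the noise is a random monotone map with unspecified law, so a likelihood is not readily available. Ng [2024] therefore introduced a Gibbs posterior based on the Wasserstein loss. For a true map that is a Bernstein polynomial of fixed order $K$, he proved contraction at rate $n^{-1/2}(\log n)^{1/2}$, and he asked what happens for more general maps. His simulations take $K=50$ and tune the learning rate to obtain coverage.

This leaves open whether one learning rate can deliver both fast contraction and coverage in a large model. In their concluding remarks, Syring and Martin [2023] conjectured that tuning a Gibbs posterior for calibration is compatible with the best concentration rates.

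In this work we show that the two aims are incompatible in distribution-on-distribution regression when the calibration targets are linear functionals, and we compute the exact cost. We assume fully observed measures and bounded covariate densities with average bounded below. Over a class of bi-Lipschitz maps, the best rates compatible with joint coverage of $d$ polynomially weighted averages are as follows.

| Procedure, with the best prior | $d=1$ | $d=2$ | $d=3$ | general $d$ |
|---|---|---|---|---|
| Deterministic learning rate | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Data-driven learning rate | $n^{-1/2}$ | $n^{-3/8}$ | $n^{-5/14}$ | $n^{-(2d-1)/(6d-4)}$ |
| Two learning rates for two components of the loss | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

The conflict also occurs inside the well-specified Bernstein model as $K\to\infty$. There, a deterministic learning rate costs a factor of at least $\min(K^{1/4},n^{1/6})$.

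Section 2 collects background material. Section 3 specifies the model and the coverage requirement and states the results. Section 4 discusses their scope. The main proofs are in the supplementary material.

## 2 BACKGROUND

### 2.1 WASSERSTEIN SPACE

Let $d_{\mathcal W}$ be the 2-Wasserstein distance between probability measures on $[0,1]$, and let $\mathcal M$ be the set of nondecreasing maps from $[0,1]$ to itself. Monotone couplings are optimal on the line, so

$$d_{\mathcal W}^2(T\#\mu,S\#\mu)=\int (T-S)^2\,d\mu,\qquad S,T\in\mathcal M. \tag{1}$$

### 2.2 GIBBS POSTERIOR DISTRIBUTION

Given pairs $(\mu_i,\nu_i)_{i=1}^n$, a prior $\Pi$ on $\mathcal M$ and a learning rate $\omega>0$, the Gibbs posterior [Bissiri et al., 2016] for the Wasserstein loss is

$$\Pi_n(dT)\propto e^{-\omega nR_n(T)}\,\Pi(dT),\qquad R_n(T)=\frac1{2n}\sum_{i=1}^n d_{\mathcal W}^2(T\#\mu_i,\nu_i). \tag{2}$$

The prior is arbitrary and may depend on $n$ and on the covariates. We call $\omega$ *deterministic* if it depends only on $n$ and the covariates. We call it *data-driven* if it is any measurable function of the data and of independent auxiliary randomness. Bootstrap calibration [Syring and Martin, 2019] is of the second kind.

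### 2.3 BERNSTEIN POLYNOMIALS

Let $G_{j,K}$ be the distribution function of $\mathrm{Beta}(j,K-j+1)$. We use the classes

$$\mathcal T_K=\Big\{\sum_{j=1}^K\theta_jG_{j,K}:\ \sum_j\theta_j=1,\ \max_j|K\theta_j-1|\le\tfrac14\Big\},$$

$$\mathcal T_\infty=\{T\text{ absolutely continuous}:\ T(0)=0,\ T(1)=1,\ |T'-1|\le\tfrac14\}.$$

The class $\mathcal T_K$ is contained in the order-$K$ model of Ng [2024]. Since $\sum_jG_{j,K}'=K$, it is also contained in $\mathcal T_\infty$.

For $g$ with $g(0)=0$, the Bernstein approximation is

$$\mathcal B_Kg(x)=\mathbb E\,g\big(\mathrm{Bin}(K,x)/K\big)=\sum_{j=1}^K\Big\{g\big(\tfrac jK\big)-g\big(\tfrac{j-1}K\big)\Big\}G_{j,K}(x). \tag{3}$$

The first expression gives $\|\mathcal B_Kg-g\|_\infty\le \mathrm{Lip}(g)/(2\sqrt K)$. We set $\mathcal B_\infty g=g$.

### 2.4 OTHER RELATED WORKS

Ghodrati and Panaretos [2022b] proved an $n^{-1/3}$ minimax lower bound using point-mass covariates. Our bounds have a different source, since under our assumptions the data determine the map to accuracy $n^{-1/2}$. Nguyen et al. [2026] prove consistency of a generalized posterior for multivariate distributions, and Mildner [2026] gives contraction rates for Gibbs posteriors on general spaces.

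In regular parametric models, it is well known that a scalar learning rate need not reproduce the sandwich covariance [Chernozhukov and Hong, 2003, Frazier et al., 2023, Tanaka, 2026]. In that setting, conservative coverage costs only a constant factor. Ray et al. [2026] study the asymptotics of data-driven tempering. The closest nonparametric work is L'Huillier et al. [2023]. For fractional posteriors with suitable priors, they show that an effective sample size governs both contraction and the spread of functionals.

Our packing step follows the prior-mass comparisons used in lower bounds for posterior concentration [Castillo, 2008]; see also Hoffmann et al. [2015]. Our key lemma is a quantitative relative of the dimension bounds for singular sets of convex functions [Alberti et al., 1992]. Priors on finite nets, used in our upper bounds, appear in Ghosal et al. [2000]. We know of no earlier sharp trade-off between coverage and contraction over all priors and all data-driven learning rates.

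### 2.5 ADDITIONAL NOTATIONS

We write $\lambda=n\omega$, and $\mathrm{id}$ for the identity map. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the quantities $B$, $d$ and $\alpha$ introduced below.

## 3 COVERAGE AND CONCENTRATION

### 3.1 MODEL SPECIFICATION

We observe $(\mu_i,\nu_i)_{i=1}^n$ without error and treat the covariates as fixed.

**Assumption 1.** *For a constant $B\ge1$, each $\mu_i$ has a density $f_i\le B$, and $q_n=n^{-1}\sum_if_i\ge1/B$ on $[0,1]$.*

**Assumption 2.** *The responses are $\nu_i=T_{\epsilon_i}\#(T_0\#\mu_i)$, where $T_0\in\mathcal M$ and the $T_{\epsilon_i}$ are i.i.d. elements of $\mathcal M$ with $\mathbb E\,T_{\epsilon_i}(x)=x$ for all $x$.*

Let $\mathcal P_K$ be the set of such models with $T_0\in\mathcal T_K$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q_n)$, where $Q_n$ has density $q_n$. The maps $S_i=T_{\epsilon_i}\circ T_0$ are observed $\mu_i$-almost everywhere, so

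$$\bar S=\frac{\sum_if_iS_i}{nq_n}$$

is a statistic.

**Proposition 1.** *Under Assumptions 1 and 2,*

$$\Pi_n(dT)\propto e^{-\lambda\|T-\bar S\|^2/2}\,\Pi(dT)\qquad\text{and}\qquad \mathbb E\|\bar S-T_0\|^2\le \frac B{4n}.$$

*Proof.* By (1), $R_n(T)-\frac12\|T-\bar S\|^2$ does not depend on $T$. The $S_i(x)$ are independent, with mean $T_0(x)$ and variance at most $1/4$. Hence the expectation is at most $\int\sum_if_i^2/(4n^2q_n)\,dx\le B/(4n)$. □

### 3.2 COVERAGE SPECIFICATION

Let $\phi_j(x)=x^j(1-x)$ and $V_d=\mathrm{span}(\phi_1,\dots,\phi_d)$. We consider the functionals $\langle u,T\rangle$ with $u\in V_d$. When $Q_n$ is uniform, $\langle\phi_j,T\rangle$ is proportional to the expected second largest of $j+2$ draws from $T\#Q_n$. These functionals thus summarize the location, spread and shape of a predicted response.

The posterior halfspace depth [Tukey, 1975] of the truth is

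$$D_d=\inf_{u\in V_d}\Pi_n\big(\langle u,T-T_0\rangle\ge0\big).$$

Fix $\alpha\in(0,1/2)$. Then $D_d\ge\alpha$ means that the equal-tailed $(1-2\alpha)$ credible interval for $\langle u,T\rangle$ contains the true value for every $u\in V_d$. For $d=1$ this is coverage by a single interval. For an exactly calibrated Gaussian posterior, the event has a fixed positive probability, which tends to one as $\alpha\to0$.

We study the event that the posterior both concentrates and covers:

$$E_n(\rho,d)=\big\{\Pi_n(\|T-T_0\|>\rho)\le\alpha/2\ \text{ and }\ D_d\ge\alpha\big\}.$$

The order $K=K_n$ may depend on $n$ and may equal $\infty$. The critical radii are

$$r_{n,d}=n^{-1/2}\min\Big\{n^{\frac{d-1}{6d-4}},\,K^{\frac{d-1}{4d-2}}\Big\},\qquad r_{n,\infty}=n^{-1/2}\min\{n^{1/6},K^{1/4}\},$$

with $r_{n,1}=n^{-1/2}$. For $K\ge n$ they equal $n^{-(2d-1)/(6d-4)}$ and $n^{-1/3}$.

### 3.3 LOWER BOUNDS

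#### 3.3.1 Deterministic Learning Rates

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $K_n\to\infty$ and $\rho_n=o(r_{n,\infty})$. For every sequence of priors and deterministic learning rates,*

$$\inf_{P\in\mathcal P_{K_n}}P\big(E_n(\rho_n,1)\big)\to0.$$

*If $K_n\equiv\infty$, there are also a map $T_0\in\mathcal T_\infty$ and an error law, neither depending on $n$, for which $\liminf_nP(E_n(\rho_n,1))=0$.*

The proof treats two ranges of $\lambda$. Put $k\asymp\min(\sqrt K,1/\rho)$. The model contains $e^{ck}$ separated maps within distance $C\rho$ of one another, so no prior yields concentration at radius $\rho$ unless $\lambda\ge ck/\rho^2$. On the other hand, the posterior variance of a functional is $O(1/\lambda)$ at most true maps, again for every prior. Coverage therefore requires $\lambda=O(n)$.

#### 3.3.2 Data-Driven Learning Rates

A data-driven rule can escape this argument by selecting an exceptional value of $\lambda$ at which the posterior splits between separated modes. The next theorem limits what can be gained in this way.

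**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $d\ge2$ is fixed, $K_n\to\infty$ and $\rho_n=o(r_{n,d})$. For every sequence of priors and data-driven learning rates,*

$$\inf_{P\in\mathcal P_{K_n}}P\big(E_n(\rho_n,d)\big)\to0.$$

*If $K_n\equiv\infty$, there are also a map $T_0\in\mathcal T_\infty$ and an error law, neither depending on $n$, for which $\liminf_nP(E_n(\rho_n,d))=0$.*

For example, suppose a Gibbs posterior contracts at rate $n^{-1/2}(\log n)^{1/2}$ at every model in $\mathcal P_\infty$. Then, at any fixed credible level, its joint coverage on $V_2$ tends to zero along a subsequence at some fixed model.

The least favorable families depend on the covariates only through $B$. By conditioning, both theorems therefore extend to i.i.d. covariates that are independent of the errors and have densities in $[1/B,B]$, with the norm and functionals still defined through $Q_n$.

### 3.4 ATTAINMENT OF THE BOUNDS

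Let $\ell_n=1$ if $K\ge n$, and $\ell_n=(\log n)^{3/4}$ otherwise.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Fix $d\ge1$, $\alpha\in(0,1/20]$ and $\beta\in(0,1)$. There is $M=M(B,d,\alpha,\beta)$ such that, for all large $n$,*

$$\inf_{P\in\mathcal P_K}P\big(E_n(M\rho_n,d)\big)\ge1-\beta$$

*holds for a suitable prior on $\mathcal M$ in each of the following cases:*

*(a) $\rho_n=\ell_nr_{n,\infty}$, with a suitable constant learning rate;*

*(b) $\rho_n=\ell_nr_{n,d}$, with a suitable data-driven learning rate;*

*(c) $\rho_n=n^{-1/2}$, if (2) is modified by giving separate deterministic learning rates to the components of $\|T-\bar S\|^2$ in $V_{d+1}$ and in its orthogonal complement.*

*The priors may depend on $n,K,B,d,\alpha,\beta$ and the covariates.*

Thus Theorems 1 and 2 are sharp up to constants when $K\ge n$, and up to $(\log n)^{3/4}$ otherwise. In (b), part of the prior is an exponentially tilted lattice. Varying $\lambda$ moves the center of the posterior along a line, and the rule stops where $2^d$ lattice points are nearly tied.

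## 4 DISCUSSION

The near-parametric rate of Ng [2024] cannot be extended to bi-Lipschitz maps while retaining joint coverage of two linear functionals, whatever the prior and the scalar learning rate. Theorem 3(c) shows that a second learning rate removes the obstruction for each fixed $d$.

The lower bounds are worst-case statements, and the least favorable error law depends on the true map. They do not rule out calibrating only a single $L^2$ ball, or only pointwise intervals. The priors in Theorem 3 are designed to prove sharpness. They give conservative coverage and need not be supported on Bernstein maps of order $K$. Unbounded covariate densities, other loss functions, and the logarithmic gap for small $K$ are not settled here.

# Supplementary Material

## A PROOFS

### A.1 A LEMMA ON EXPONENTIAL FAMILIES

Call a random vector $x\in\mathbb R^d$ *$(\alpha,s)$-spread* if, for every unit vector $u$, there is $c_u$ with

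$$\Pr(u\cdot x\ge c_u+s)\ge\alpha\qquad\text{and}\qquad\Pr(u\cdot x\le c_u-s)\ge\alpha.$$

The mean of $u\cdot x$ is at distance at least $s$ from one of these two half-lines. A spread vector therefore has $\mathrm{Cov}(x)\succeq\alpha s^2I$.

**Lemma 1.** *Let $m$ be a nonzero finite measure on $\{(x,y)\in\mathbb R^d\times\mathbb R:|x|\le1,\ |y|\le1\}$, and let $P_{z,t}\propto e^{t(z\cdot x-y)}m$. Say that $(z,t)$ is spread if $x$ is $(\alpha,s)$-spread under $P_{z,t}$.*

*(a) For each $t>0$, the set $\{z:(z,t)\text{ is spread}\}$ has Lebesgue measure at most $C(ts^2)^{-d}$.*

*(b) For each $W>0$, the set of $z$ with $|z|\le1$ such that $(z,t)$ is spread for some $t\in[W,2W]$ has outer measure at most*

$$C\big\{s^{-1}(Ws^2)^{-(d-1)}+(Ws^2)^{-d}\big\}.$$

*Proof.* Put $X=(x,-y)$. For $\eta\in\mathbb R^{d+1}$, let $H(\eta)$ be the covariance matrix of $X$ under the law proportional to $e^{\eta\cdot X}m$. The law $P_{z,t}$ corresponds to $\eta=(tz,t)$.

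Let $I$ be a set of $d$ coordinates, let $H_I$ be the corresponding principal submatrix, and fix the remaining coordinate of $\eta$. Then

$$\int_{\mathbb R^d}\det H_I(\eta)\,d\eta_I\le2^d. \tag{4}$$

Indeed, if $H_I$ is singular somewhere, a nontrivial linear combination of $X_I$ is $m$-almost surely constant, and the integrand vanishes everywhere. Otherwise, $\eta_I\mapsto\mathbb E_\eta X_I$ is the gradient of a strictly convex function. It is then injective, has Jacobian matrix $H_I$ and takes values in $[-1,1]^d$. A change of variables gives (4).

For (a), take $I=\{1,\dots,d\}$. At a spread point $\det H_I\ge(\alpha s^2)^d$, and $d\eta_I=t^d\,dz$.

For (b), let $\Phi(\eta)=\sum_{|I|=d}\det H_I(\eta)$. By (4), the integral of $\Phi$ over $[-2W,2W]^{d+1}$ is at most $CW$. The injective map $(z,t)\mapsto(tz,t)$ has Jacobian $t^d\ge W^d$, so

$$\int_{|z|\le1}\int_W^{2W}\Phi(tz,t)\,dt\,dz\le CW^{1-d}. \tag{5}$$

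Suppose that $|z|\le1$ and that $(z,t_0)$ is spread for some $t_0\in[W,2W]$. Let $v(t)$ be the variance of $z\cdot x-y$ under $P_{z,t}$. For any event $A$,

$$\Big|\frac{d}{dt}P_{z,t}(A)\Big|=|\mathrm{Cov}(1_A,z\cdot x-y)|\le\tfrac12\sqrt{v(t)}.$$

Hence $x$ is $(\alpha/2,s)$-spread throughout the interval

$$\mathcal J=\Big\{t\in[W,2W]:\Big|\int_{t_0}^t\sqrt v\,\Big|\le\alpha\Big\}.$$

Either $\mathcal J=[W,2W]$ or $\int_{\mathcal J}\sqrt v\ge\alpha$.

For $t\in\mathcal J$, Cauchy interlacing shows that the $d$ largest eigenvalues of $H(tz,t)$ are at least $\alpha s^2/2$. The largest is also at least $v(t)/2$, because $v(t)=(z,1)^\top H\,(z,1)$. It is therefore at least the geometric mean $s\sqrt{\alpha v(t)}/2$.

Since $\Phi$ is the $d$th elementary symmetric polynomial of the eigenvalues, it dominates the product of the $d$ largest. Thus $\Phi(tz,t)\ge cs^{2d-2}\max\{s^2,s\sqrt{v(t)}\}$ on $\mathcal J$, and

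$$\int_W^{2W}\Phi(tz,t)\,dt\ge cs^{2d-2}\min\{Ws^2,s\}.$$

Markov's inequality and (5) give (b). □

### A.2 A FINITE-SAMPLE LOWER BOUND

Regard $(V_d,\|\cdot\|)$ as a Euclidean space, and let $\psi$ be the orthogonal projection onto it. Put $a=1/(8d(d+1))$. Let $\gamma$ be the law of $\sum_{j\le d}z_j\phi_j$, where the $z_j$ are i.i.d. with density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$. A draw from $\gamma$ has mean zero, vanishes at $0$ and $1$, and is $\frac18$-Lipschitz.

The square root of this one-dimensional density is Lipschitz and compactly supported. By Assumption 1, $\|\cdot\|$ is equivalent on $V_d$ to the Euclidean norm of the coefficients, uniformly in $n$. The density $p$ of $\gamma$ therefore satisfies

$$p\le C,\qquad\int_{V_d}\big(\sqrt{p(v+w)}-\sqrt{p(v)}\big)^2dv\le C\|w\|^2\quad(w\in V_d). \tag{6}$$

Let $\rho\in(0,1]$, $h=30\sqrt B\,\rho$ and $k\ge8$. Suppose that $U_1,\dots,U_N$ are absolutely continuous maps fixing $0$ and $1$, with

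$$N\ge2^{k/8},\qquad|U_j'-1|\le\tfrac18,\qquad2\rho<\|U_j-U_l\|\le h\quad(j\ne l). \tag{7}$$

Independently draw $\tau$ uniformly from $\{1,\dots,N\}$ and $Z,\xi_1,\dots,\xi_n$ from $\gamma$. Set

$$T_0=U_\tau+Z,\qquad T_{\epsilon_i}=(T_0+\xi_i)\circ T_0^{-1}.$$

Given $(\tau,Z)$, this is a model in $\mathcal P_\infty$. Indeed, $T_0+\xi_i$ is an increasing bijection of $[0,1]$ with mean $T_0$. Denote the joint law by $\bar P$. Then

$$S_i=U_\tau+Z+\xi_i,\qquad \bar S=U_\tau+Z+\bar\xi,\qquad\bar\xi=\frac{\sum_if_i\xi_i}{nq_n}.$$

**Lemma 2.** *Let $\delta\in(0,1)$ and $\kappa=n\rho^2/(\delta^2k)$. For every prior,*

$$\bar P\big(E_n(\rho,d)\big)\le C\Big\{\frac1{n\rho^2}+e^{-k/25}+\sqrt\delta+\Delta\Big\}.$$

*Here $\Delta=\kappa^d$ for a deterministic learning rate. For a data-driven learning rate and $d\ge2$, one may take $\Delta=\delta^{-1}\sqrt n\,\rho\,\kappa^{d-1}+\kappa^d$.*

*Proof.* Put $\Lambda=k/(50h^2)$ and $\sigma=\delta/\sqrt n$, so that $\Lambda\sigma^2=c/\kappa$. By Proposition 1, the event $\|\bar\xi\|>\rho$ has probability at most $B/(4n\rho^2)$.

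*Step 1: small learning rates prevent concentration.* The balls

$$A_j=\{T:\|T-U_j-Z\|\le\rho\}$$

are disjoint. If $\|\bar\xi\|\le\rho$, each of their points is within $h+2\rho\le2h$ of $\bar S$. If also $\lambda\le\Lambda$, then

$$\Pi_n(A_\tau)\le e^{2\Lambda h^2}\frac{\Pi(A_\tau)}{\sum_j\Pi(A_j)},$$

with $0/0=0$. The right side does not involve $\lambda$. Its average over $\tau$ is at most $e^{k/25}2^{-k/8}\le e^{-k/25}$. On $E_n(\rho,d)$ we have $\Pi_n(A_\tau)\ge1/2$, so

$$\bar P\big(E_n(\rho,d),\ \|\bar\xi\|\le\rho,\ \lambda\le\Lambda\big)\le2e^{-k/25}.$$

*Step 2: coverage forces spread.* Define

$$\mathcal C=\{v\in V_d:\ \Pi_n(\langle u,\psi T-v\rangle\ge0)\ge\alpha\text{ for all }u\in V_d\}.$$

This set is an intersection of halfspaces, and $D_d\ge\alpha$ if and only if $\psi T_0\in\mathcal C$. It is determined by $\tau$, the sums $Z+\xi_i$, and the auxiliary randomness.

Fix $w\in V_d$. By convexity of $\mathcal C$, the events

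$$F_j=\{\psi T_0+jw\in\mathcal C,\ \psi T_0+(j+1)w\notin\mathcal C\},\qquad j=0,1,\dots,$$

are disjoint. The substitution $(Z,\xi_i)\mapsto(Z+jw,\xi_i-jw)$ leaves $\mathcal C$ unchanged and turns $F_0$ into $F_j$. By (6) and subadditivity of the squared Hellinger distance over products, it changes the joint law by at most $Cj\sqrt n\|w\|$ in total variation. Averaging over $0\le j<l$ gives

$$\bar P(F_0)\le l^{-1}+Cl\sqrt n\|w\|.$$

Take $l=\lceil\delta^{-1/2}\rceil$, and let $w$ run through $\pm\sqrt d\,\sigma$ times the vectors of an orthonormal basis of $V_d$. The convex hull of these $2d$ vectors contains the ball of radius $\sigma$. So, outside an event of probability $C\sqrt\delta$, the condition $D_d\ge\alpha$ implies that $\mathcal C$ contains the ball of radius $\sigma$ about $\psi T_0$. In that case $\psi T$ is $(\alpha,\sigma)$-spread under $\Pi_n$.

*Step 3: large learning rates rarely allow spread.* Condition on $\tau,\xi_1,\dots,\xi_n$ with $\|\bar\xi\|\le\rho$. Put $Y=U_\tau+\bar\xi$, so that $\bar S=Y+Z$. The conditional density of $Z$ is still $p\le C$.

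If $\lambda>\Lambda$ is deterministic, the posterior is proportional to $e^{\lambda\langle Z,\psi T\rangle}$ times a measure that does not depend on $Z$. Also $\|\psi T\|\le1$. Lemma 1(a), with $y=0$, bounds the probability of spread by $C(\Lambda\sigma^2)^{-d}\le C\kappa^d$.

Now let $\lambda$ be data-driven and $d\ge2$. Cover the support of $\gamma$ by at most $C\rho^{-d}$ balls of radius $\rho$ in $V_d$. Consider one of them, with center $v$, and suppose that it contains $Z$. Then $\|T_0-Y-v\|\le2\rho$. On $E_n(\rho,d)$, the set

$$O=\{T:\|T-Y-v\|\le3\rho\}$$

therefore has posterior mass at least $1-\alpha/2$. If $\psi T$ is $(\alpha,\sigma)$-spread under $\Pi_n$, it is $(\alpha/2,\sigma)$-spread under $\Pi_n(\cdot\mid O)$.

Rescale by setting

$$x=\frac{\psi(T-Y-v)}{3\rho},\quad y=\frac{\|T-Y-v\|^2}{18\rho^2},\quad z=\frac{Z-v}{3\rho},\quad t=9\lambda\rho^2,\quad s=\frac{\sigma}{3\rho}.$$

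Under $\Pi_n(\cdot\mid O)$, the pair $(x,y)$ has law $P_{z,t}$, where $m$ is the image of $\Pi$ restricted to $O$. This measure does not depend on $Z$ or $\lambda$. Balls with $\Pi(O)=0$ contribute nothing.

Apply Lemma 1(b) with $\alpha/2$ in place of $\alpha$ and with $W=9\cdot2^j\Lambda\rho^2$, for $j\ge0$. Then $Ws^2=2^j\Lambda\sigma^2$, and the bounds are summable in $j$ because $d\ge2$. The values of $Z$ in this ball for which $x$ is $(\alpha/2,s)$-spread for some $\lambda\ge\Lambda$ thus have outer measure at most

$$C\rho^d\Big\{\frac\rho\sigma(\Lambda\sigma^2)^{-(d-1)}+(\Lambda\sigma^2)^{-d}\Big\}\le C\rho^d\Delta.$$

Summing over the balls gives probability at most $C\Delta$. Adding the bounds from the three steps and the bound for $\|\bar\xi\|>\rho$ proves the lemma. □

### A.3 PROOF OF THEOREMS 1 AND 2

Take $d=1$ for Theorem 1. The event $E_n(\rho,d)$ increases with $\rho$, and in both theorems $\sqrt n$ times the critical radius diverges. We may therefore enlarge $\rho=\rho_n$ so that $n\rho^2\to\infty$ while the hypothesis still holds. Let

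$$h=30\sqrt B\,\rho,\qquad k=\Big\lfloor\min\Big\{\frac{\sqrt K}{20},\frac1{16h}\Big\}\Big\rfloor\to\infty.$$

*Construction of the maps.* The Varshamov–Gilbert lemma [Tsybakov, 2009, Lemma 2.9] provides, for $k\ge8$, at least $2^{k/8}$ vectors in $\{0,1\}^k$ at pairwise Hamming distance at least $k/8$. For the $\tau$th vector, let $g_\tau$ be a symmetric tent of height $h$ on $[(j-1)/k,j/k]$ when the $j$th entry is one, and zero there otherwise. Put

$$U_\tau=\mathrm{id}+\mathcal B_Kg_\tau.$$

We have $0\le g_\tau\le h$ and $\mathrm{Lip}(g_\tau)\le2hk\le1/8$. Also $\|\mathcal B_Kg_\tau-g_\tau\|_\infty\le h/20$. Distinct $g_\tau$ are at distance at least $h/\sqrt{24}$ in $L^2(dx)$. Hence, for $\tau\ne\tau'$,

$$h\ge\|U_\tau-U_{\tau'}\|\ge B^{-1/2}\Big(\frac h{\sqrt{24}}-\frac h{10}\Big)>3\rho.$$

For finite $K$, (3) shows that the coefficients of $\mathcal B_Kg_\tau$ in the basis $(G_{j,K})_j$ have absolute value at most $1/(8K)$. Thus $|U_\tau'-1|\le1/8$ for every $K$, and (7) holds.

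For finite $K$ and $1\le l\le K$, we also have

$$x^l=\sum_{j=1}^K\binom{j-1}{l-1}\binom Kl^{-1}G_{j,K}(x),$$

with coefficients in $[0,l/K]$. Once $K\ge d+1$, the coefficients of $Z$ are therefore at most $ad(d+1)/K=1/(8K)$ in absolute value. Those of $\mathrm{id}$ equal $1/K$. It follows that $T_0\in\mathcal T_K$, so $\bar P$ is a mixture of models in $\mathcal P_K$.

*Passage to the limit.* Since $k\asymp\min(\sqrt K,1/\rho)$, the hypotheses of Theorems 1 and 2 give, respectively,

$$\frac{n\rho^2}{k}\to0\qquad\text{and}\qquad\sqrt n\,\rho\Big(\frac{n\rho^2}k\Big)^{d-1}\to0. \tag{8}$$

The second limit implies the first. In either case $\Delta\to0$ for fixed $\delta$. Lemma 2 gives $\limsup_n\bar P(E_n(\rho_n,d))\le C\sqrt\delta$. Letting $\delta\to0$ proves the first assertion of each theorem.

*A fixed model.* Let $K\equiv\infty$, and write $h_n=30\sqrt B\rho_n$. Replace $k$ by $k_n=\lfloor\eta_n/h_n\rfloor$, where $\eta_n\to0$ so slowly that $k_n\to\infty$ and (8) still holds. The corresponding functions $g_\tau^{(n)}$ are $2\eta_n$-Lipschitz. Choose a subsequence with $\sum_j2\eta_{n_j}\le1/8$. Draw independent uniform indices $\tau_j$, and set

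$$T_0=\mathrm{id}+Z+\sum_jg^{(n_j)}_{\tau_j},$$

with errors as in Section A.2.

Conditionally on $(\tau_l)_{l\ne j}$, the possible values of $T_0-Z$ satisfy (7) at sample size $n_j$. By Lemma 2, the probability of $E_{n_j}(\rho_{n_j},d)$, averaged over $T_0$, tends to zero. By Fatou's lemma, its lower limit is zero for almost every $T_0$. □

### A.4 PROOF OF THEOREM 3

Write $\rho=\rho_n$, so that $n^{-1/2}\le\rho\to0$. In this section, constants may also depend on $\beta$.

*Step 1: a net.* There is a sup-norm $\rho$-net $\mathcal N\subset\mathcal T_K$ with $|\mathcal N|\le e^k$, where

$$1\le k\le C/\rho,\qquad\text{and also}\qquad k\le C\sqrt K(\log n)^{3/2}\ \text{ if }K<n.$$

The first bound is the entropy bound for Lipschitz functions [van der Vaart and Wellner, 1996, Theorem 2.7.1].

For the second, the ordinary Bernstein coefficients of $T\in\mathcal T_K$ lie in $[0,1]$. Hence $|T(x)|\le(|x|+|1-x|)^K$ for complex $x$. Inside the ellipse $|x|+|1-x|=\cosh s$, this is at most $e^{Ks^2/2}$. A function that is analytic and bounded by $A$ inside this ellipse is approximated on $[0,1]$ by a polynomial of degree $l$ with error at most $2Ae^{-ls}/(e^s-1)$ [Trefethen, 2013, Theorem 8.2]. Taking $l=\lceil\sqrt{4K\log n}\rceil$ and $s=l/K$ gives error at most $2/n$. The volume bound for covering numbers in dimension $l+1$ proves the claim.

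Substituting the values of $\rho$ gives

$$k\le Cn\rho^2\ \text{ in case (a)},\qquad k^{d-1}\le C(n\rho^2)^{d-1/2}\ \text{ in case (b)}. \tag{9}$$

*Step 2: reduction to finite dimension.* Let $\sigma=L/\sqrt n$, where $L$ is a large constant. By Proposition 1, the event

$$\|\bar S-T_0\|\le\sigma/8$$

has probability at least $1-16B/L^2\ge1-\beta$. We work on this event.

Let $V=V_{d+1}$, write $f^\perp$ for the component of $f$ orthogonal to $V$, and put $\hat w=\bar S-\bar S^\perp$. For a locally finite measure $m$ on $V$, let $\tilde\Pi$ be the image of the product of counting measure on $\mathcal N$ and $m$ under

$$(U,w)\mapsto T=U^\perp+w.$$

Under the corresponding Gibbs distribution $\tilde\Pi_n$, the variables $U$ and $w$ are independent. Their laws are proportional to $e^{-\lambda\|U^\perp-\bar S^\perp\|^2/2}$ and $e^{-\lambda\|w-\hat w\|^2/2}m(dw)$, respectively.

Some $U\in\mathcal N$ has $\|U^\perp-\bar S^\perp\|\le(1+L)\rho$. Whenever $\lambda\ge ck/\rho^2$, a large constant $M'$ therefore satisfies

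$$\tilde\Pi_n(\|U^\perp-\bar S^\perp\|>M'\rho)\le e^{k-ck\{M'^2-(1+L)^2\}/2}\le\alpha/4. \tag{10}$$

We will choose $m$ and $\lambda$ so that, after enlarging $M'$,

$$\tilde\Pi_n(\|w-\hat w\|>M'\rho)\le\alpha/4,\qquad\tilde\Pi_n(\langle u,w-\hat w\rangle\ge\sigma/8)\ge0.08 \tag{11}$$

for every unit $u\in V_d$. With $M=2M'+L$, the ball $\|T-T_0\|\le M\rho$ then has $\tilde\Pi_n$-mass at least $1-\alpha/2$. Each halfspace in the definition of $D_d$ has mass at least $0.08$.

For large $n$, the maps $U^\perp+w$ in this ball belong to $\mathcal M$. To see this, write such a map as $T=U+g$ with $g\in V$. Then $g$ is within $\sqrt BM\rho$, in $L^2(dx)$, of the $\frac12$-Lipschitz function $T_0-U$. The $\frac12$-Lipschitz functions vanishing at $0$ form a compact subset of $L^2(dx)$. It is disjoint from the closed set $\{g\in V:\|g'\|_\infty\ge3/4\}$, so the two sets are a positive distance apart. Since $\rho\to0$, eventually $\|g'\|_\infty<3/4$. Thus $T$ is increasing, and it fixes $0$ and $1$.

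Let $\Pi$ be $\tilde\Pi$ restricted to $\mathcal M$ and normalized. The restricted mass is positive by the preceding argument, and finite because $\|w\|\le1$ on $\mathcal M$. The posterior is $\tilde\Pi_n(\cdot\mid\mathcal M)$. Conditioning does not decrease the mass of the ball, and it leaves each halfspace with mass at least $0.08-\alpha/2\ge\alpha$. So $E_n(M\rho,d)$ holds. It remains to arrange (10) and (11).

*Step 3: cases (a) and (c).* Take $m$ to be Lebesgue measure and $\omega=L^{-2}$. Then $w\sim N(\hat w,\sigma^2I)$, and (11) holds because $\sigma\le L\rho$. In case (a), (9) gives $\lambda\ge ck/\rho^2$, and hence (10). In case (c), keep this learning rate for $w$ and use $\lambda=n^{3/2}$ for $U$. Since $k\le C\sqrt n$, (10) holds again.

*Step 4: case (b).* Put

$$\Lambda=\max\{n,k/\rho^2\},\qquad J=\lceil L\Lambda\sigma^2\rceil,\qquad R=4\sigma J^{d-1},$$

$$b=(1,J^{-1},\dots,J^{-(d-1)},1)\in\mathbb R^{d+1}.$$

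We have $J\ge L^3\ge2$, and hence $|b|\le2$. Choose orthonormal coordinates on $V$ in which $V_d=b^\perp$.

Let $m_0$ be the product of counting measure on $(\sigma+2\sigma\mathbb Z)^d$ in the first $d$ coordinates and Lebesgue measure in the last. Set $m(dw)=e^{\Lambda R\,b\cdot w}m_0(dw)$. Completing the square, the law of $w$ under $\tilde\Pi_n$ is proportional to

$$e^{-\lambda|w-\hat w-tb|^2/2}\,m_0(dw),\qquad t=\Lambda R/\lambda.$$

As $\lambda$ ranges over $[\Lambda,2\Lambda]$, the quantity $t/(2\sigma)$ ranges over $[J^{d-1},2J^{d-1}]$. All these values of $\lambda$ satisfy (10).

We select $\lambda$ by writing

$$\frac t{2\sigma}=t_0+\sum_{j=0}^{d-2}a_jJ^j,\qquad t_0\in[J^{d-1},J^{d-1}+1),\quad a_j\in\{0,\dots,J-1\}.$$

Choose $t_0$ so that the first coordinate of $(\hat w+tb)/(2\sigma)$ is an integer. The digit $a_j$ shifts coordinate $j+2$ by $a_j/J$ and shifts all earlier coordinates by integers. Choosing $a_0,a_1,\dots$ in turn, we can bring each of the first $d$ coordinates within $1/(2J)$ of an integer. This defines a measurable data-driven learning rate. It gives points $c_i\in2\sigma\mathbb Z$ with

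$$\hat w_i+tb_i=c_i+\sigma\delta_i,\qquad|\delta_i|\le1/J,\qquad i\le d.$$

Under $\tilde\Pi_n$ the coordinates of $w$ are independent. For $i\le d$, the variable $(w_i-c_i)/\sigma$ takes odd integer values $j$ with weights proportional to

$$\exp\big(-\lambda\sigma^2j^2/2+\lambda\sigma^2\delta_ij\big),\qquad\text{where }\lambda\sigma^2\ge L^2\text{ and }|\lambda\sigma^2\delta_i|\le2/L.$$

As $L\to\infty$, this law tends in total variation to the uniform law on $\{-1,1\}$, uniformly in $n$ and the data. The last coordinate of $(w-\hat w-tb)/\sigma$ is centered Gaussian with variance at most $L^{-2}$. For a large fixed $L$, we can therefore couple $w$ with a vector $\zeta$ of $d$ independent uniform signs so that

$$\big|(w-\hat w-tb)/\sigma-(\zeta,0)\big|\le1/8 \tag{12}$$

with probability at least $1-\alpha/4$.

On (12), we have $\|w-\hat w\|\le2R+(\sqrt d+1)\sigma$. By (9),

$$R\le Cn^{-1/2}\max\{1,k/(n\rho^2)\}^{d-1}\le C\rho.$$

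This proves the first part of (11).

Finally, let $u=(u',u_{d+1})$ be a unit vector orthogonal to $b$. Then $u_{d+1}=-\sum_{i\le d}u_ib_i$, so $|u'|\ge1/|b|\ge1/2$. Since $\mathbb E(u'\cdot\zeta)^4\le3|u'|^4$, the Paley–Zygmund inequality and symmetry give

$$\Pr(u'\cdot\zeta\ge|u'|/2)\ge\tfrac12\cdot\tfrac{(3/4)^2}{3}=\tfrac3{32}.$$

Using $u\cdot b=0$ and (12), we obtain $\langle u,w-\hat w\rangle\ge\sigma/8$ with probability at least $3/32-\alpha/4>0.08$. This proves the second part of (11) and completes the proof. □
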